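# CYCLES, CHAOS, AND UNIVERSALITY IN MULTIDIMENSIONAL SCALING WITH RANK IMAGES

Claude

*Autonomous unpublished manuscript*

> We study the nonmetric scaling algorithm that alternates rank images with Guttman transforms, for Euclidean distances and unit weights. There are two kinds of results. On the line the basic algorithm cycles, from an open set of starts, for error-free data on four objects, and it contains a chaotic tent map for data on forty objects. In each dimension $p\ge2$ it imitates any inward pointing $C^1$ vector field on a ball, to any accuracy, on a small attracting set whose basin contains the classical scaling solution. The data that do this are large and specially constructed, but arbitrarily close to Euclidean distances. It follows that, for suitable data, no choice of step-sizes in $(0,1]$ leads from the classical solution to a stationary configuration, and no continuous function of the shape is a strict descent function.

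## 1: INTRODUCTION

The data of a nonmetric multidimensional scaling (MDS) problem are dissimilarities $\delta_{ij}$ between $n$ objects. We suppose throughout that they have no ties and that all weights are one. A *configuration* is a nonzero centered $n\times p$ matrix $X$ with rows $x_i$, and $d(X)$ is the vector of its Euclidean distances. We put $u_{ij}(X)=(x_i-x_j)/d_{ij}(X)$, with $u_{ij}=0$ if $x_i=x_j$. For a vector $\Delta$ of disparities, the *Guttman transform* $T_\Delta(X)$ has rows

$$\frac1n\sum_{j\ne i}\Delta_{ij}u_{ij}(X).$$

In the notation of De Leeuw (1977) this is $V^+B(X,\Delta)X$.

The *rank image* $d^*(X)$ gives the $l$-th smallest distance to the pair with the $l$-th smallest dissimilarity. The *rank-image algorithm* iterates

$$G_\alpha(X)=(1-\alpha)X+\alpha\,T^r_{d^*(X)}(X).$$

Thus it computes the rank image, applies $r$ Guttman transforms with these disparities, and uses a step-size $0<\alpha\le1$. The number $r\ge1$ is fixed. The *basic* algorithm has $\alpha=r=1$.

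Two configurations have the same *shape* if they differ by an orthogonal transformation and a positive factor. Only the shape matters in nonmetric MDS, and $G_\alpha$ acts on shapes. A shape is *stationary* if some $G_\alpha$ fixes it. This includes all solutions of $T_{d^*(X)}(X)=cX$ with $c>0$.

Our problem is to find out what motions of the shape this algorithm can produce.

## 2: PREVIOUS WORK

Kruskal (1964) obtains disparities by monotone regression, and Guttman (1968) obtains them as rank images. The two methods are compared by Lingoes and Roskam (1973), and again by Van Wezel and Kosters (2004).

For monotone regression there is a convergence theory. De Leeuw (1977) shows that the fit improves at each step and that accumulation points are fixed points. For the metric iteration, rates are given in De Leeuw (1988, 2024). At the end of the 1977 paper De Leeuw reports that he could not find a rigorously defined optimization problem for rank images, and he advises a switch to monotone regression when the loss goes up.

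It has therefore long been understood that the usual proof does not cover rank images. But this leaves two possibilities open. The algorithm might decrease some other function, or it might converge after damping, at least for good data and a good start. We know of no earlier theorem that excludes either possibility. In this paper we exclude both for $p\ge2$, by showing that the algorithm can imitate arbitrary dynamics. Our results do not concern methods that differentiate $\|d-d^*\|^2$ through the sorting permutation, which use the inverse permutation as well.

Universality theorems are known for other systems, for example for competing species (Smale, 1976) and for learning in games (Andrade, Frongillo, and Piliouras, 2021). We borrow three general ideas. These are the realization of vector fields through their jets (compare Poláčik, 1991), computation by linkages (Kempe, 1876), and the graph transform (compare Fenichel, 1971). The difficulty in our problem is that there are no coefficients to adjust. We can only choose an ordering of the pairs.

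## 3: PROBLEM REDUCTION: CLUSTERS

We first show that a ranking can encode a rational doubly stochastic matrix. Let $N=k(k-1)/2$. Let $P$ be doubly stochastic of order $N$, with rows indexed by the pairs from $\{1,\dots,k\}$ and columns by the ranks $1,\dots,N$. Let $m$ be a positive integer for which $mP$ is integral.

Take $n=km$ objects, in $k$ *clusters* of size $m$. Split the $m^2$ pairs between clusters $a$ and $b$ into $m$ perfect matchings, and give the *label* $l$ to $mP_{ab,l}$ of them. Each label is then carried by exactly $m$ matchings in all. The ranking $R(P,m)$ starts with the pairs within clusters. It continues with the matchings in the order of their labels, the pairs of each matching being consecutive. All remaining choices are arbitrary.

For a configuration $X$, let $Z$ be the $k\times p$ configuration of cluster centroids, and let the *spread* $s(X)$ be the largest diameter of a cluster. We call $X$ *collapsed* if $s(X)=0$. We write $d^\uparrow(Z)$ for $d(Z)$ sorted increasingly.

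**Theorem 3.1:** Use the ranking $R(P,m)$, and put $s=s(X)$, $\Delta=d^*(X)$, and $\bar\Delta=Pd^\uparrow(Z)$.

a) Within clusters $\Delta_{ij}\le s$. The ranges of $\Delta$ on the individual matchings add up to at most $2Ns$.

b) If $s=0$, then $T^j_\Delta(X)$ is collapsed, with centroids $T^j_{\bar\Delta}(Z)$.

c) For $j\le r$, each point of $T^j_\Delta(X)$ is within $O(s)$ of the corresponding point of $T^j_{\bar\Delta}(Z)$. The constant depends only on $r$ and on positive upper and lower bounds for the distances in $Z,\dots,T^{r-1}_{\bar\Delta}(Z)$.

**Proof:** The pairs within clusters have distances at most $s$ and occupy the lowest ranks. This gives the first statement. The distances between two given clusters lie in an interval of length $2s$. Sorting preserves coordinatewise inequalities and commutes with adding a constant, so the $m^2$ images with a given label also lie in an interval of length $2s$. The matchings with this label occupy consecutive parts of that interval. This proves a.

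If $s=0$, every pair with label $l$ receives $d^\uparrow_l(Z)$. An object in cluster $a$ meets each matching between $a$ and $b$ exactly once. Summing over the matchings gives b.

Collapsing $X$ onto its centroids changes each distance, and hence each image, by at most $2s$. Part c now follows from b by induction on $j$. Within clusters we use $\Delta_{ij}\le s$. Between clusters we use that the directions of vectors $x$ and $y\neq0$ differ by at most $2\|x-y\|/\|y\|$. //

## 4: THE ONE-DIMENSIONAL CASE

In this section $p=\alpha=r=1$. Consider four increasing points with successive gaps $a-h$, $b$, $a+h$. If $|h|<a$ and $a+|h|\le b$, their sorted distances are

$$a-|h|,\quad a+|h|,\quad b,\quad a+b-|h|,\quad a+b+|h|,\quad 2a+b.\tag{1}$$

We mark the next iterate by a plus sign. The definition of $T_\Delta$ gives

$$\begin{aligned}4a^+&=\Delta_{12}+\Delta_{34}+\Delta_{14}-\Delta_{23},\\
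4b^+&=2\Delta_{23}+\Delta_{13}+\Delta_{24}-\Delta_{12}-\Delta_{34},\\
4h^+&=\Delta_{34}+\Delta_{24}-\Delta_{12}-\Delta_{13}.\end{aligned}\tag{2}$$

**Theorem 4.1:** Let the dissimilarities of objects $1,2,3,4$ be the distances between the numbers $1,6,0,4$. From every increasing start with $a+|h|<b<2a$ and $b\ne a\sqrt2$, the basic algorithm enters a cycle of two different shapes after one step.

**Proof:** The pairs are ranked $13,24,14,34,12,23$. Substituting (1) in (2) gives $(a^+,b^+,h^+)=(b/2,a,0)$. Thus $\beta=b/a$ is replaced by $2/\beta$, and it remains in $(1,2)$. //

For instance, the shapes of $(0,1,2,3)$ and $(0,1,3,4)$ alternate forever.

For the second example take $k=4$ and $m=10$. The table gives $10P$, with its columns in the order (1).

| PAIR | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 12 | 3 | 0 | 1 | 6 | 0 | 0 |
| 13 | 6 | 0 | 0 | 4 | 0 | 0 |
| 14 | 1 | 0 | 6 | 0 | 1 | 2 |
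| 23 | 0 | 0 | 2 | 0 | 0 | 8 |
| 24 | 0 | 6 | 0 | 0 | 4 | 0 |
| 34 | 0 | 4 | 1 | 0 | 5 | 0 |

**Theorem 4.2:** For the ranking $R(P,10)$ of forty objects, the collapsed shapes with $b=2a$ and $|h|\le a/4$ form a segment that the basic algorithm maps into itself. In the coordinate $t=h/a$ the map is

$$t^+=(19|t|-1)/16.$$

The segment attracts an open set of shapes that contains all its points with $|t|<1/4$.

**Proof:** For collapsed configurations, theorem 3.1b and (2) give

$$40a^+=8a+12b,\qquad 40b^+=34a+15b,\qquad 40h^+=38|h|-b.$$

With $\beta=b/a$ this becomes

$$\beta^+-2=-\frac{9(\beta-2)}{8+12\beta},\qquad t^+=\frac{38|t|-\beta}{8+12\beta}.$$

For $\beta=2$ we find the stated map, which sends $[-\frac14,\frac14]$ into $[-\frac1{16},\frac{15}{64}]$.

Now let $\gamma$ be small, and suppose $|t|\le\frac14$, $|\beta-2|\le\gamma$, and $s/a\le\gamma^2$. By theorem 3.1c the last two equations hold with errors $O(s/a)$. Two objects in one cluster see every other cluster in the same direction. Theorem 3.1a therefore gives $40s^+\le18s+12s$, where the first term comes from their own cluster. Since $a^+/a=\frac45+O(\gamma)$, the ratio $s/a$ is multiplied by at most $\frac{15}{16}+O(\gamma)$. So the three inequalities are preserved, $s/a\to0$, and $\beta\to2$. //

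A continuous piecewise linear map of an interval with slopes $\pm c$, $c>1$, has topological entropy $\log c$ (Misiurewicz and Szlenk, 1980). The motion on the segment is thus chaotic, with entropy $\log(19/16)$.

## 5: PROBLEM MANIPULATION: A LINKAGE

From now on $p\ge2$, and $e_1,\dots,e_p$ are the unit vectors of $R^p$. We construct a family of configurations, with $q$ parameters, that is held together by equalities between distances.

Fix integers $q,\nu\ge1$ and $L\ge2$. The *grid* consists of the points of $[-L,L]^p$ whose coordinates are multiples of $1/L$. For $\xi\in R^q$ and each nonzero $v\in\{0,\dots,\nu\}^q$ we add a *slider* at $t_ve_1$, where $t_v=\langle v,\xi\rangle$. After centering, these $k$ points form the configuration $Z(\xi)$. We continue to name the points by their positions before centering.

Choose $\xi^0$ with positive coordinates that are algebraically independent over the rationals, and so small that all $t_v<1$. The points of $Z^0=Z(\xi^0)$ are distinct. Two pairs are in the same *class* if they have the same distance in $Z^0$. Squared distances are rational polynomials in $\xi$, so the pairs in a class have a common length for all $\xi$. We write $J$ for the Jacobian of $d$.

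**Theorem 5.1:** At $Z^0$ the following statements hold.

a) For each point $a$, the matrix $\sum_{b\ne a}u_{ab}u_{ab}'-2I$ is positive semi-definite.

b) If $JY$ is constant on each class, then $Y$ is the sum of an infinitesimal similarity and a tangent vector to the family $Z(\xi)$.

**Proof:** A grid point has at least two other points on each axis-parallel line through it. For a slider, the points $\pm e_1$ contribute $2e_1e_1'$. For $j\ge2$, each of the two couples $\pm e_j$ and $\pm2e_j$ contributes at least $e_je_j'$. This proves a.

For b, call a pair *still* if its element of $JY$ is zero. After subtracting a dilation from $Y$, all pairs of grid neighbours are still. Derivatives of distances add along a line, so all axis-parallel grid pairs are still.

For four points, the sum of the squared sides equals the sum of the squared diagonals plus $\|z_1-z_2+z_3-z_4\|^2$. At a rectangle this last term has derivative zero, and the two diagonals are in one class. So if the sides of a grid rectangle are still, then its diagonals are too. By induction on the number of coordinates in which two grid points differ, all grid pairs are still.

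Subtract a translation, so that the origin does not move. Then $\langle y_a,z_b\rangle+\langle z_a,y_b\rangle=0$ on the grid, which makes $Y$ an infinitesimal rotation there. Subtract this too, so that the grid is at rest.

Each slider is equidistant from $e_j$ and $-e_j$ for $j\ge2$, so it moves along the first axis. If $\bar v$ is a unit vector of $R^q$, the pair of sliders $v+\bar v,v$ is in the class of the pair formed by slider $\bar v$ and the origin. Hence the velocities of the sliders are linear in $v$. //

A *cycle* is a cyclically ordered list of two or three classes. If their lengths in $Z(\xi)/\|Z(\xi)\|$ are $\ell_i(\xi)$, the *form* of the cycle is

$$\omega=\sum_i(\ell_{i+1}-\ell_i)\,d\ell_i.\tag{3}$$

We shall see that this is the force produced when a few pairs in each class are ranked with the next class. For two classes it is the differential of $-\frac12(\ell_1-\ell_2)^2$. For three classes it need not be a differential, and the next theorem shows how much freedom this gives. The *$\nu$-jet* of a form is its Taylor polynomial of degree $\nu$ at $\xi^0$.

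**Theorem 5.2:** There are finitely many cycles, represented by fixed pairs of sliders and rational points, with the following property. For arbitrarily large $L$, every $\nu$-jet of a one-form is a nonnegative combination of the jets of their forms.

**Proof:** We first omit the division by $\|Z(\xi)\|$, and we allow all rational points. Let $\mathcal C$ be the closed convex cone generated by the jets of the forms (3). Write $t$ for any $t_v$. The available lengths include all rational constants $c>0$, the functions $1\pm t$, and the functions $\sqrt{h^2+(t-j)^2}$ for rational $j$ and $h>0$.

The cycle $(\ell,c)$ has form $(c-\ell)d\ell$. Take $\ell=1\pm t$, divide by $c$, and let $c\to\infty$. This gives $\pm dt\in\mathcal C$. Next take $\ell=\sqrt{h^2+t^2}$ and $c=2h$. The form is $(2h/\ell-1)\,t\,dt$, and letting $h\to\infty$ gives $t\,dt\in\mathcal C$.

Now let $\ell=\sqrt{1+(t-j)^2}$ and $\tilde\ell=1\pm\xi_i$. By what we have just shown, $\ell\,d\ell$ and $\tilde\ell\,d\tilde\ell$ are in $\mathcal C$. The cycle $(\ell,c,\tilde\ell)$ has form

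$$c\,d\ell-\ell\,d\ell+\ell\,d\tilde\ell-\tilde\ell\,d\tilde\ell.$$

Adding $\ell\,d\ell+\tilde\ell\,d\tilde\ell$ and letting $c\to0$, we obtain

$$\pm\sqrt{1+(t-j)^2}\;d\xi_i\in\mathcal C.$$

By continuity this holds for all real $j$.

The $\nu$-jets of the translates of $\sqrt{1+t^2}$ span all $\nu$-jets in one variable. Otherwise this function would satisfy a nontrivial homogeneous linear differential equation with constant coefficients, and would extend to an entire function. That is impossible, because $1+t^2$ has simple zeros. Thus $\pm\langle v,\xi-\xi^0\rangle^ld\xi_i\in\mathcal C$ for $0\le l\le\nu$.

For $1\le l\le\nu$ these powers span the homogeneous polynomials of degree $l$ in $\xi-\xi^0$. Indeed, a linear functional that annihilates them defines a polynomial in $v$ of degree $l$ that vanishes on $\{0,\dots,\nu\}^q$, and hence identically. So $\mathcal C$ is the whole space of jets.

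A dense convex cone in a finite-dimensional space is the whole space. Consequently finitely many cycles span the jets with nonnegative coefficients, and this property survives small perturbations. Let $L\to\infty$ through multiples of the denominators involved. We have

$$\|Z(\xi)\|^2=S_L+\sum t_v^2-\frac1k\Big(\sum t_v\Big)^2,$$

where the contribution $S_L$ of the grid does not depend on $\xi$ and tends to infinity. Hence $\|Z(\xi)\|/\|Z^0\|\to1$ with all derivatives. After multiplication by $\|Z^0\|^2$, the normalized forms therefore converge to the unnormalized ones. //

## 6: THE ITERATION NEAR THE LINKAGE

List the pairs in order of their distances in $Z^0$, and use this list to identify ranks with pairs. Let $\Pi$ be the matrix that averages within classes. To a cycle we attach the matrix

$$\sum_i\pi_i(\pi_{i+1}-\pi_i)',$$

where $\pi_i$ is the uniform probability vector on its $i$-th class. Let $Q$ be a nonnegative combination of such matrices, and let $\omega_Q$ be the same combination of their forms.

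The rows and columns of $Q$ sum to zero, and $Q$ is negative only where $\Pi$ is positive. Thus

$$P=\Pi+\tau Q$$

is doubly stochastic for small $\tau\ge0$. Near $Z^0$, sorting only permutes distances within classes. Because $P=P\Pi$, we have $Pd^\uparrow(Z)=Pd(Z)$ there. The map

$$\Phi_\tau(Z)=T^r_{Pd(Z)}(Z),$$

which describes the collapsed iteration, is therefore smooth near $Z=Z^0$, $\tau=0$. Since $Z^0$ has rank $p$, the nearby shapes form a smooth manifold.

**Theorem 6.1:** There are local coordinates $(\xi,\zeta)$ for shapes, with $Z(\xi)$ at $(\xi,0)$, in which $(1-\alpha)Z+\alpha\Phi_\tau(Z)$ is given by

$$\begin{aligned}\xi^+&=\xi+\alpha\{\tau F_Q(\xi)+R_1\},\\ \zeta^+&=\zeta+\alpha\{-A(\xi)\zeta+\tau H_Q(\xi)+R_2\}.\end{aligned}$$

All functions are smooth, including at $\alpha=0$, and the remainders $R_1,R_2$ vanish with their first derivatives at $(\zeta,\tau)=0$. The matrix $A$ is symmetric, with eigenvalues in $[2\theta,1]$ for some $\theta>0$. Moreover $F_Q=\Gamma^{-1}\omega_Q$, with $\Gamma(\xi)$ positive definite. The coordinates, $A$, and $\Gamma$ do not depend on $Q$.

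**Proof:** We have $T_\Delta(Z)=J'\Delta/k$ and $T_{d(Z)}(Z)=Z$. Put $E=J'J/k$, acting on centered matrices. Its eigenvalues lie in $[0,1]$, because

$$\|JY\|^2\le\sum_{a<b}\|y_a-y_b\|^2=k\|Y\|^2.$$

Differentiating $T_{d(Z)}(Z)=Z$ shows that, at $\Delta=d(Z)$, the derivative of $T_\Delta(Z)$ with respect to $Z$ is $I-E$. The derivative of $T^r_\Delta(Z)$ with respect to $\Delta$ is consequently $MJ'/k$, where

$$M=\sum_{j=0}^{r-1}(I-E)^j$$

is positive definite. It follows that

$$\Phi_\tau(Z)=Z+\tfrac1kMJ'(P-I)d(Z)+O(\|(P-I)d(Z)\|^2).\tag{4}$$

Let $Z$ be similar to some $Z(\xi)$. Then $\Pi d=d$, and at $\tau=0$ we find

$$\Phi_0(Z)=Z,\qquad D\Phi_0=I-\tfrac1kMJ'(I-\Pi)J,\qquad \partial_\tau\Phi_\tau=\tfrac1kMJ'Qd.$$

Use the inner product $\langle Y,M^{-1}\tilde Y\rangle$. Then $I-D\Phi_0$ is self-adjoint, with quadratic form $\|(I-\Pi)JY\|^2/k$. Its eigenvalues lie in $[0,1]$, because this form is at most $\langle Y,EY\rangle$ and $ME=I-(I-E)^r$. By theorem 5.1b, its null space at $Z^0$ is the tangent space to the configurations similar to the $Z(\xi)$. The same holds nearby, because rank cannot drop locally.

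For $\|Z\|=1$, identify the tangent space to the shapes with the orthogonal complement of $Z$ and of the infinitesimal rotations of $Z$. Now $E$ fixes $Z$ and annihilates the rotations. So this complement is invariant under $M$, and it is the same for both inner products. Our inner product thus defines a Riemannian metric on the shapes.

If $Y$ is in this complement and is tangent to the family of shapes of the $Z(\xi)$, its inner product with $\partial_\tau\Phi_\tau$ is

$$\tfrac1k\langle JY,Qd\rangle=\tfrac1k\,\omega_Q(Y).$$

Choose the coordinates so that, along the family, the vectors $\partial/\partial\zeta_i$ are orthonormal and orthogonal to it. Let $\Gamma$ be $k$ times the matrix of the metric on the family. This gives the first order terms for $\alpha=1$. For general $\alpha$ these terms are multiplied by $\alpha$. Finally, the increment of the coordinates is smooth and vanishes at $\alpha=0$, so it is $\alpha$ times a smooth function. //

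We must also show that the clusters stay together.

**Theorem 6.2:** Use the ranking $R(P,m)$ with $m\ge8N$. If the centroids of $X$ are close enough to $Z^0$, and $s(X)$ and $\tau$ are small enough, then

$$s(G_\alpha(X))\le\Big(1-\frac{\alpha}{2k}\Big)s(X).$$

None of the thresholds depends on $m$ or $\alpha$, and only the threshold for $\tau$ depends on $Q$.

**Proof:** Put $\Delta=d^*(X)$. Suppose that all points of $X$, and of a second configuration $Y$, are within $\gamma$ of the corresponding points of $Z^0$. We estimate the difference between rows $i$ and $i'$ of $nT_\Delta(Y)$, for two objects in cluster $a$.

The terms within the cluster contribute at most $2m\,s(X)$. For a matching between $a$ and $b$, let $j,j'$ be the partners of $i,i'$. With $u=u(Y)$ and $d^0=d(Z^0)$, the matching contributes

$$d^0_{ab}(u_{ij}-u_{i'j'})+(\Delta_{ij}-d^0_{ab})(u_{ij}-u_{i'j'})+(\Delta_{ij}-\Delta_{i'j'})u_{i'j'}.$$

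By theorem 3.1a the third terms add up to at most $2Ns(X)$.

In the second term $u_{ij}-u_{i'j'}=O(s(Y))$. The factor $\Delta_{ij}-d^0_{ab}$ is $O(\gamma)$ if the label is in the class of $ab$. It is bounded on the other matchings, which form a fraction $O(\tau)$. So the second terms add up to $n\,O(\gamma+\tau)s(Y)$.

For fixed $b$, both $j$ and $j'$ run through cluster $b$. The first terms therefore add up to

$$d^0_{ab}\sum_{j\in b}(u_{ij}-u_{i'j})=m\{I-u_{ab}(Z^0)u_{ab}(Z^0)'+O(\gamma)\}(y_i-y_{i'}).$$

By theorem 5.1a, the sum over $b\ne a$ of the matrices $I-u_{ab}u_{ab}'$ has norm at most $k-3$. Dividing by $n=km$, we find for small $\gamma$ and $\tau$ that

$$s(T_\Delta(Y))\le\Big(1-\frac{11}{4k}\Big)s(Y)+\frac9{4k}\,s(X).$$

At $Z=Z^0$, $\tau=0$, all the inner collapsed iterates equal $Z^0$. By continuity and theorem 3.1c, we may thus apply the inequality to $Y=T^j_\Delta(X)$ for $j<r$. Induction gives $s(T^r_\Delta(X))\le(1-\frac1{2k})s(X)$. The theorem follows because $s$ is convex. //

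## 7: TWO OR MORE DIMENSIONS

The *classical solution* is the configuration obtained from the $p$ leading eigenvalues and eigenvectors of the doubly centered matrix with elements $-\frac12\delta_{ij}^2$ (Torgerson, 1958). We can now state our main result.

**Theorem 7.1:** Let $p\ge2$, $r\ge1$, and $\varepsilon>0$. Let $f$ be a $C^1$ vector field on the closed unit ball $\Omega$ of $R^q$, with $\langle f(w),w\rangle<0$ on the boundary. Then there are dissimilarities without ties on some number $n$ of objects, a number $0<\tau<\varepsilon$, a compact set $U$ of shapes, and a continuous map $w$ of $U$ onto $\Omega$, with the following properties.

a) For some $n\times p$ configuration $X^0$, all $|\delta_{ij}-d_{ij}(X^0)|$ are at most $\varepsilon$ times the diameter of $X^0$.

b) The classical solution lies in the interior of $U$, and has $\|w\|<\varepsilon$.

c) Every $G_\alpha$, $0<\alpha\le1$, maps $U$ into itself, and on $U$

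$$\|w(G_\alpha(X))-w(X)-\alpha\tau f(w(X))\|\le\alpha\tau\varepsilon.$$

d) For each such $\alpha$ there is a subset of $U$, mapped homeomorphically onto $\Omega$ by $w$, that $G_\alpha$ maps into itself and that attracts every orbit in $U$. On it the algorithm is exactly

$$w^+=w+\alpha\tau g(w),$$

where $g-f$ has supremum norm and Lipschitz constant at most $\varepsilon$.

**Proof:** We may suppose $\varepsilon$ is so small that all fields within $\varepsilon$ of $f$ point strictly inward.

*Choice of $Q$.* Take a polynomial field $f_1$, of degree at most $\nu$, within $\varepsilon/4$ of $f$ in $C^1(\Omega)$. Apply theorem 5.2, with $L$ so large that the classes in its cycles have lengths less than $\varepsilon L$ in $Z^0$. Multiplication by $\Gamma^{-1}$ is a linear bijection on jets. Every jet of a vector field is therefore the jet of some $F_Q$, and bounded jets need only bounded coefficients.

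For $0<\kappa\le1$ the jets of $\kappa^\nu f_1((\xi-\xi^0)/\kappa)$ are bounded. Realize them by matrices $Q_\kappa$ with bounded coefficients. Taylor's theorem gives

$$\kappa^{-\nu}F_{Q_\kappa}(\xi^0+\kappa w)=f_1(w)+O(\kappa)\quad\text{in }C^1(\Omega).$$

Fix a small $\kappa$, for which the configurations $Z(\xi^0+\kappa w)$, $w\in\Omega$, also lie inside the neighbourhoods of section 6. Take $Q$ with nonnegative rational coefficients close to those of $\kappa^{1-\nu}Q_\kappa$. Then

$$F(w)=\kappa^{-1}F_Q(\xi^0+\kappa w)$$

is within $\varepsilon/2$ of $f$ in $C^1(\Omega)$.

Now let $\tau$ be small and rational, take $m\ge8N$ with $mP$ integral, and use the ranking $R(P,m)$. The constants below do not depend on $\tau$, $m$, or $\alpha$. For the shape of the centroids we use the coordinates

$$w=(\xi-\xi^0)/\kappa,\qquad y=\zeta/\tau.$$

*Choice of the data.* Let $X^0$ be collapsed with centroids $Z^0$, and provisionally put $\delta=d^*(X^0)$. This differs from $d(X^0)$ only on matchings whose label has been moved along a cycle. These make up a fraction $O(\tau)$ of each row, and the differences are less than $\varepsilon L$. The diameter of $X^0$ is at least $2L$.

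After division by $n$, the doubly centered matrix is therefore within $O(\tau)$ of $X^0X^{0\prime}/n$ in operator norm. The latter matrix has rank $p$, and its positive eigenvalues do not depend on $m$. Both matrices are symmetric and preserve the space of vectors that are constant on clusters. On the orthogonal complement of this space their eigenvalues are $O(\tau)$. Hence the classical solution is collapsed, and the Gram matrix of its centroids is within $O(\tau)$ of $Z^0Z^{0\prime}$. It has $w=O(\tau)$ and $y=O(1)$.

Choose $R$ larger than this bound on $\|y\|$, and such that $\theta R>1+\sup\|H_Q\|$, the supremum being over $w\in\Omega$. Define $U$ by

$$w\in\Omega,\qquad\|y\|\le R,\qquad s(X)\le\tau^2\|Z\|.$$

The provisional $\delta$ is nondecreasing along $R(P,m)$, so an arbitrarily small perturbation makes it strictly increasing. Because of the gap after the $p$-th eigenvalue, the classical solution stays in the interior of $U$. This proves a and b.

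*Invariance.* On the collapsed part of $U$, theorem 6.1 gives

$$\begin{aligned}w^+&=w+\alpha\tau\{F(w)+O(\tau)\},\\ y^+&=y+\alpha\{-Ay+H_Q+O(\tau)\}.\end{aligned}\tag{5}$$

Here the remainders are $O(\tau)$ together with their first derivatives in $(w,y)$.

On the rest of $U$, normalized by $\|Z\|=1$, theorem 3.1c adds $O(\alpha s)=O(\alpha\tau^2)$ to the new centroids. So (5) holds on all of $U$, apart from the statement about derivatives. This gives the inequality in c.

For small $\tau$ we have $w^+\in\Omega$, because $F$ points strictly inward. Also

$$\|y^+\|\le(1-2\alpha\theta)R+\alpha\theta R\le R.$$

By (4), $\|Z^+\|\ge(1-O(\alpha\tau))\|Z\|$. By theorem 6.2, the ratio $s/\|Z\|$ is then multiplied by at most $1-\alpha/(3k)$. This proves c.

*The attracting set.* Extend (5) from the collapsed part of $U$ to all $w\in R^q$, by evaluating the expressions in braces at the point of $\Omega$ nearest to $w$. These expressions have a Lipschitz constant $C$ in each of $w$ and $y$. For fixed $w$, the map $y\mapsto y^+$ sends the ball $\|y\|\le R$ into itself and contracts by a factor $1-\alpha\theta$. Put $K=2C/\theta$, and take $\tau$ so small that $\tau C(1+K)\le\theta/2$.

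Let $\psi$ map $R^q$ into this ball, with Lipschitz constant $K$. On the graph of $\psi$, the map $w\mapsto w^+$ is the identity plus a map with Lipschitz constant at most $\alpha\theta/2$. It is thus a bijection. The image of the graph is the graph of a function $\psi^+$, with Lipschitz constant at most

$$\frac{(1-\alpha\theta)K+\alpha C}{1-\alpha\theta/2}=K.$$

Comparing the images of $(w,y)$ and $(w,\psi(w))$, we obtain

$$\begin{aligned}\|y^+-\psi^+(w^+)\|&\le(1-\alpha\theta+\alpha\tau CK)\|y-\psi(w)\|\\&\le(1-\alpha\theta/2)\|y-\psi(w)\|.\end{aligned}\tag{6}$$

Hence $\psi\mapsto\psi^+$ is a contraction in the supremum norm, and it has a fixed point $\psi$.

The required set consists of the collapsed shapes with $w\in\Omega$ and $y=\psi(w)$. By (5), its field $g$ differs from $F$ by $O(\tau)$, both in supremum norm and in Lipschitz constant. For any orbit in $U$, inequality (6) holds with an additional term $O(s/(\tau\|Z\|))$, which tends to zero geometrically. So the set attracts the orbit. //

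## 8: CONSEQUENCES FOR CONVERGENCE

**Theorem 8.1:** Let $p\ge2$, $r\ge1$, and $\varepsilon>0$. There are dissimilarities satisfying theorem 7.1a, and a compact set $U_0$ of shapes, such that the classical solution is in the interior of $U_0$, every $G_\alpha$ maps $U_0$ into itself, and the following statements hold.

a) $U_0$ contains no stationary shape. If the step-sizes $\alpha_j\in(0,1]$ are chosen in any way with $\sum\alpha_j=\infty$, the shapes fail to converge from every start in $U_0$.

b) For every real lower semicontinuous function $\Psi$ of the shape, there is a nonstationary $X$ with $\Psi(G_\alpha(X))\ge\Psi(X)$ for all $\alpha\in(0,1]$.

c) Each $G_\alpha$ has positive topological entropy on a compact subset of $U_0$ that it maps continuously into itself.

**Proof:** Let $\mathcal M$ be the mapping torus of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. It is a compact quotient of $R^3$, with metric

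$$e^{2t}dx^2+e^{-2t}dy^2+dt^2,$$

by a group of isometries that preserve $\partial/\partial t$. Embed $\mathcal M$ in the interior of the unit ball of $R^7$, passing through the origin. Let $\mathcal T$ be a closed tubular neighbourhood, with projection $\pi$.

On $\mathcal T$, let $f$ be a lift of $\partial/\partial t$ minus a large multiple of $w-\pi(w)$. Then $D\pi\,f=\partial/\partial t$, so $f$ has no zeros in $\mathcal T$. Also $f$ points strictly into $\mathcal T$ on its boundary. Extend $f$ to an inward pointing field on the ball, and apply theorem 7.1, decreasing $\varepsilon$ as necessary. The set $U_0=w^{-1}(\mathcal T)$ is mapped into itself by every $G_\alpha$, and it has the classical solution in its interior.

Take $\varepsilon<\frac12\min_{\mathcal T}\|f\|$. By theorem 7.1c every step changes $w$, so no shape in $U_0$ is stationary. If an orbit had $w_j\to w_\infty$, its increments would eventually have a component of at least a positive constant times $\alpha_j$ in the direction $f(w_\infty)$. This contradicts $\sum\alpha_j=\infty$, and proves a.

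For b, take a minimizer of $\Psi$ on $U_0$.

For c, put $h=\alpha\tau$. By theorem 7.1d it is enough to consider $w\mapsto w+hg(w)$ on $\mathcal T$. Project an orbit to $\mathcal M$, and lift it step by step to points $(x_j,y_j,t_j)$ of $R^3$. Each step follows a curve with velocity $h\{\partial/\partial t+O(\varepsilon)\}$ for unit time. Therefore

$$t_{j+1}-t_j\ge h/2,\qquad|x_{j+1}-x_j|=O(\varepsilon he^{-t_j}).$$

So $x_j$ has a limit $x_\infty$, with $|x_\infty-x_j|=O(\varepsilon e^{-t_j})$.

Fix $c>0$ much smaller than the injectivity radius of $\mathcal M$, and take $\varepsilon$ much smaller than $c$. Consider the starts $(x,0,0)$ with $|x|\le c$. The limit $x_\infty$ is continuous in $x$ and differs from $x$ by $O(\varepsilon)$. It thus takes every value in $[-c/2,c/2]$.

If two of these orbits stay within $2c$ of each other in $\mathcal M$ up to time $j$, then so do their lifts. Their values of $x_j$, and hence of $x_\infty$, then differ by $O(e^{-jh/2})$. The number of orbits that are pairwise $2c$-separated by time $j$ is consequently at least a constant times $e^{jh/2}$. Since $\pi$ is Lipschitz, the entropy is at least $h/2$. //

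Part b explains the difficulty reported by De Leeuw. For these data there is no optimization problem, with a lower semicontinuous criterion depending on the shape, for which the rank-image algorithm is a strict descent method. Part a shows that a line search over $(0,1]$ does not help. Summable step-sizes can force convergence, but only to a shape that is not stationary.

Observe that these theorems do not say that such behaviour is common, or that it occurs from every start. In sections 7 and 8 the number of objects is very large, the motion is small compared with the configuration, and the attracting set has coincident points. On the other hand, the size of the motion is fixed before $\tau$ is chosen. We can therefore make the fraction of misplaced pairs as small as we like, which slows the motion down but does not shrink it.
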